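# Planning Reduces to Least-Squares Regression, and Learning Does Not

Claude

*Autonomous unpublished manuscript*

***Abstract*— Fitted Q-iteration turns a regression method into a planner, but its guarantees presuppose a sample distribution that covers every policy. We show that the regression method can construct this distribution itself. Consider a Markov decision process with finitely many actions, a simulator, and a function class that contains the backups of all bounded functions. We give an algorithm that accesses the class only through polynomially many least-squares fits and returns an ε-optimal policy. The class need not be linear or convex, and no coverage, rank or eluder condition is assumed. If its fat-shattering dimension at scale $u$ is $O(u^{-q})$ with $q<2$, then $\tilde O(\epsilon^{-2-q})$ simulator calls suffice, which is the sample size of regression. Applications include $L^1$-penalized planning with irrelevant variables and low-rank models with unknown features. We also prove that no such reduction exists when the simulator is replaced by trajectories.**

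## I. INTRODUCTION

The appeal of fitted Q-iteration [6] is that it delegates the hard part of planning to supervised learning. A better regression method, or a better regularizer, should then give a better planner. Farahmand, Ghavamzadeh, Szepesvári and Mannor [7] made this precise for penalized least squares in a reproducing kernel Hilbert space. Like other bounds of its kind [17], theirs involves concentrability coefficients, which compare the sample distribution with the distributions that policies induce. These can be infinite, and choosing samples that keep them small is the exploration problem. The authors of [7] name the optimization of the sample distribution, $L^1$-penalties for irrelevant variables, and the passage from planning to learning as open directions.

Later work removes the coefficients either for particular classes or with stronger computational tools. Kernel methods are treated in [11], [13], [22]. Golowich, Moitra and Rohatgi [9] give a polynomial-time algorithm for $\ell_1$-bounded linear MDPs with an explicit dictionary. For general classes, known results assume bounded eluder dimension [20], or assume coverability and optimize over confidence sets [16], [21]. For low-rank MDPs with unknown features, they fit whole transition models [2] or solve min-max problems [15]. Closest to our question are Rohatgi and Foster [19]. They show that, with a simulator, regression suffices to explore block MDPs. They also give cryptographic evidence that an oracle restricted to *well-specified* regression problems does not suffice for low-rank MDPs.

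In this work we show that ordinary least squares, applied to labels that need not be well specified, suffices for every class of polynomial capacity that contains all backups. The algorithm repeatedly fits a function that tells the successors of one state-action pair from a weighted memory of states. Whenever the fit succeeds, it moves weight to the states where that function is large. Fitted Q-iteration on the resulting distribution needs no concentrability assumption, and for $q<2$ it attains the regression rate (Corollary 3). In particular, a polynomial-time agnostic learner for the class yields a polynomial-time planner. To our knowledge this is the first such reduction for general classes.

The distinction between planning and learning turns out to be essential. With trajectories alone, exponentially many queries are necessary even with an exact least-squares oracle (Theorem 9). This complements the separations in [10], [19], which concern well-specified regression.

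Several ingredients have precedents. Discriminators were used as a novelty heuristic in [8], and exploration distributions were computed through an optimization oracle in [1]. Covering the next state by controlling the previous one is standard for low-rank MDPs [2].

## II. BACKGROUND AND NOTATION

The MDP has a measurable state space $\mathcal X$, an action set $\mathcal A$ of size $A$, rewards in $[0,1]$ with means $r_a(x)$, a discount factor $\gamma$, and an initial distribution $\rho$. Put $H=1/(1-\gamma)$. For $z=(x,a)$, the next-state law is $P_z$. We write $\mu(f)$ or $\mu f$ for $\int f\,d\mu$, and
$$(P_af)(x)=P_{(x,a)}f,\qquad Mf=\max_a P_af .$$
The operator $M$ is monotone and sublinear, and it preserves constants. Every policy satisfies $\mathbb E\,g(X_t)\le\rho M^tg$ when $X_0\sim\rho$.

Values are multiplied by $1-\gamma$, so that they lie in $[0,1]$. The Bellman operator is
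$$(TQ)(\cdot,a)=(1-\gamma)r_a+\gamma P_a\max_bQ(\cdot,b).$$
The *loss* of a policy $\pi$ is $\rho(V^*-V^\pi)$. A *simulator call* either draws from $\rho$, or returns a reward and a successor for a chosen action at a state observed earlier.

**Assumption A1 (closure).** A class $\mathcal F$ of $[0,1]$-valued functions contains $P_aV$ and $(1-\gamma)r_a+\gamma P_aV$ for every action $a$ and every measurable $V:\mathcal X\to[0,1]$.

This is the type of closure assumed in [20]. It holds in block, low-rank and kernel MDPs. It is stronger than Bellman completeness, which concerns only value functions derived from the class.

**Assumption A2 (least squares).** There is a class $\mathcal G\supseteq\mathcal F$ of $[0,1]$-valued functions and a procedure **Fit** with the following property. Given a finitely supported probability distribution on $\mathcal X\times[0,1]$, it returns some $f\in\mathcal G$ whose mean squared error exceeds the infimum over $\mathcal F$ by at most $\zeta$.

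Taking $\mathcal G$ larger than $\mathcal F$ allows convex relaxations and clipping. For independent uniform signs $\xi_i$, let
$$\mathfrak R_n(\mathcal F)=\sup_{x_1,\dots,x_n}\mathbb E\sup_{f\in\mathcal F}\Big|\frac1n\sum_i\xi_if(x_i)\Big| .$$

**Assumption A3 (capacity).** For known $p\ge2$ and $B'\ge B\ge1$, and all $n$, we have $\mathfrak R_n(\mathcal F)\le Bn^{-1/p}$ and $\mathfrak R_n(\mathcal G)\le B'n^{-1/p}$.

Points $x_1,\dots,x_m$ are *$u$-shattered* if there are levels $s_i$ such that every sign vector $\xi$ has some $f\in\mathcal F$ with $\xi_i(f(x_i)-s_i)\ge u$ for all $i$. The fat-shattering dimension is the largest such $m$. Let $D(u)\ge1$ be a known nonincreasing bound on it. Shattering gives $mu\le Bm^{1-1/p}$, so we may assume $D(u)\le(B/u)^p$.

Classes are taken to be pointwise separable, so that suprema are measurable. The notation $\tilde O$ hides logarithms and constants depending on $p$ and $q$.

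## III. ALGORITHM

The algorithm first builds a sample distribution $\nu$ (Fig. 1) and then runs fitted Q-iteration on it.

The first stage has inputs $L\ge2$ and $\Delta,\delta\in(0,1)$. Let $J$ be the least positive integer with $AL(2J+13)2^{-J}\le\Delta$. Put $\eta_0=2^{-J}$ and $\kappa=2J+13$, so that $\eta_0=\tilde\Theta(\Delta/(AL))$. The *scales* are $\eta\in\{\eta_0,2\eta_0,\dots,1/2\}$. Define
$$\Lambda_\eta=2JA(2B)^p\eta^{1-p},\qquad \Lambda=\Lambda_{\eta_0},\qquad W=4A\Lambda,\qquad \beta_\eta=\frac{\eta_0}{4A^3\kappa JW\eta^2},$$
$$N_\eta=\big\lceil \ell D(\eta/16)/\beta_\eta\big\rceil,\qquad k_\eta=\big\lceil\ell(B'/\eta)^p\big\rceil,\qquad \ell=c_p\ln^2\frac{3AB'L}{\Delta\delta},$$
where $c_p$ is a sufficiently large constant.

> **Design**$(z_1,\dots,z_m;\eta)$
>
> 1. Draw $k_\eta$ successors of each $z_i$. Let $\hat P_i$ be the empirical law of those of $z_i$.
> 2. Let $w$ be the uniform measure of mass $\Lambda_\eta$ on the list of all successors.
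> 3. For each $i$, use **Fit** to find an approximate minimizer $f_i$ of $L_i(f)=2w(f^2)+\hat P_i\big((1-f)^2\big)$.
> 4. If $L_i(f_i)\ge1-(2J+10)\eta$ for all $i$, return $w$.
> 5. Otherwise pick a violating $i$. Multiply $w(y)$ by $\exp(4\eta f_i(y)^2/\Lambda_\eta)$, rescale $w$ to mass $\Lambda_\eta$, and go to 3.
>
> **Explore**$(L,\Delta,\delta)$
>
> 1. Set $\sigma_0=\rho/\eta_0$ and $\sigma_1=\sum_a\rho P_a/\eta_0$.
> 2. For $t=0,\dots,L-3$:
>    - For each scale $\eta$, draw a list $S_\eta$ of $N_\eta$ independent states from the normalization of $\sigma_t$, and let $w_\eta=\textbf{Design}(S_\eta\times\mathcal A;\eta)$.
>    - Set $\sigma_{t+2}=2\sum_\eta\sum_a w_\eta P_a$.
> 3. Return the probability measure $\nu$ proportional to $\sum_{t<L}\sigma_t$.

*Fig. 1. Constructing the sample distribution.*

Step 3 of **Design** is a weighted least-squares problem in which the memory has label 0 and the successors of $z_i$ have label 1. We stop **Design** after at most $(\Lambda_\eta/\eta)^2\ln(mk_\eta)$ updates. A draw from any $\sigma_t$, or from $\nu$, costs at most two simulator calls. Since $\sum_\eta\Lambda_\eta\le2\Lambda$, every $\sigma_t$ has mass at most $W$.

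The second stage starts from $Q_0=0$. For $k=0,\dots,K-1$ and each action $a$, it draws $n$ fresh states $X_i\sim\nu$ and simulates $(R_i,X_i')$. It obtains $Q_{k+1}(\cdot,a)$ by applying **Fit** to the labels
$$(1-\gamma)R_i+\gamma\max_bQ_k(X_i',b).$$
The output is the greedy policy $\pi_K$ of $Q_K$.

## IV. ERROR PROPAGATION

We first identify the property that the sample distribution must have. Call $\nu$ a *$(C,\Delta,L)$-cover* if
$$\rho M^tg\le C\,\nu(g^2)+\Delta\qquad\text{for all }t<L\text{ and all measurable }g:\mathcal X\to[0,1].\tag{1}$$
Let $\varepsilon_k=TQ_k-Q_{k+1}$ and $\|\varepsilon_k\|_\nu^2=\sum_a\nu(\varepsilon_k(\cdot,a)^2)$. The next statement adapts the usual propagation argument [7], [17].

*Theorem 1:* If $\nu$ is a $(C,\Delta,2K)$-cover and $Q_0,\dots,Q_K$ take values in $[0,1]$, then
$$\rho(V^*-V^{\pi_K})\le2H^2\Delta+2HC\sum_{i<K}\gamma^i\|\varepsilon_{K-1-i}\|_\nu^2+4H\gamma^K .$$

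*Proof:* Put $d_k=\max_a|Q_k-Q^*|(\cdot,a)$ and $g_k=\max_a|\varepsilon_k(\cdot,a)|$. Then $d_{k+1}\le g_k+\gamma Md_k$, and hence
$$d_K\le\sum_{i<K}\gamma^iM^ig_{K-1-i}+\gamma^K .$$
Greediness gives $V^*-V^{\pi_K}\le2d_K+\gamma M(V^*-V^{\pi_K})$. Therefore $V^*-V^{\pi_K}\le2\sum_{h\ge0}\gamma^hM^hd_K$.

For $h\ge K$ use $d_K\le1$. For $h<K$ substitute the bound on $d_K$ and apply (1), noting that $\nu(g_k^2)\le\|\varepsilon_k\|_\nu^2$. ∎

A cover with $C$ of order $1/\Delta$ thus turns regression errors of size $\Delta$ into a loss of order $\Delta$.

## V. $L^2$-BOUND FOR THE CONSTRUCTED DISTRIBUTION

*Theorem 2:* Assume A1–A3 with $\zeta\le\eta_0/(3\Lambda)$. With probability at least $1-\delta$, **Explore** returns a $(C,\Delta,L)$-cover with
$$C=LW=\tilde O\big(A^{p+1}B^pL^p\Delta^{1-p}\big).$$
It makes
$$\tilde O\big(A^{2p+4}(BB')^pL^{2p-1}\Delta^{2-2p}D(\eta_0/16)\big)$$
simulator calls. For fixed $p$, the numbers of calls to **Fit** and of other operations are polynomial in $A$, $B'$, $L$, $1/\Delta$ and $\ln(1/\delta)$.

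For $p=2$ the coefficient $C$ has order $1/\Delta$, and the sample size has order $D/\Delta^2$. The construction ignores rewards, and (1) holds for all bounded $g$. Any regression method can therefore be used in the second stage. Using **Fit** again gives our main result.

*Corollary 3:* Assume A1–A3, with $p$ fixed and $\zeta$ a suitable inverse polynomial in $A,H,B,1/\epsilon$. The algorithm returns a policy of expected loss at most $\epsilon$. Its numbers of simulator calls, calls to **Fit** and other operations are polynomial in $A,H,B',1/\epsilon$. Moreover:

**(a)** If $p=2$, it makes $\mathrm{poly}(A,H,B')\,\tilde O(\epsilon^{-4})$ simulator calls.

**(b)** If the fat-shattering dimension of $\mathcal G$ is at most $D_0u^{-q}$ with $0\le q<2$, it makes $\mathrm{poly}(A,H,D_0)\,\tilde O(\epsilon^{-2-q})$ simulator calls.

**(c)** Suppose states are strings of $b$ bits. Replace A2 and the condition on $\mathcal G$ by the assumption that $\mathcal F$ is agnostically learnable under squared loss, for every distribution and possibly improperly, in time $\mathrm{poly}(b,1/\zeta)$. Then planning takes time $\mathrm{poly}(b,A,H,B,1/\epsilon)$.

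*Proof:* Take
$$\Delta=\frac{\epsilon}{8H^2},\qquad\delta=\frac\epsilon4,\qquad K=\Big\lceil H\ln\frac{16H}{\epsilon}\Big\rceil,\qquad L=2K .$$
By A1, each regression in the second stage is well specified. Let $\mathcal E(n)$ bound its expected squared $L^2(\nu)$ error. Theorems 1 and 2 bound the expected loss by
$$2H^2\Delta+2H^2AC\,\mathcal E(n)+4H\gamma^K+\delta .$$
This is at most $\epsilon$ once $\mathcal E(n)\le\Delta/(AC)$.

Symmetrization and contraction give $\mathcal E(n)=O(B'n^{-1/p}+\zeta)$, which proves the polynomial bound. For $p=2$ the required squared error has order $\epsilon^2$, up to logarithms and polynomial factors in $A,H,B$. Together with $D(u)\le(B/u)^2$, this gives (a).

In case (b), the $L^2$ entropy of $\mathcal G$ at radius $u$ is $O(D_0u^{-q}\ln(2/u))$ under every measure [14]. Dudley's integral then gives A3 with $p=2$ and $B=B'=O(\sqrt{D_0})$. The localized bound for well-specified least squares [4] gives
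$$\mathcal E(n)=\tilde O\big((D_0/n)^{2/(2+q)}\big)+O(\zeta).$$
Both stages therefore cost $\tilde O(\epsilon^{-2-q})$.

For (c), implement **Fit** by running the learner on samples from the given finite distribution, clipping its output, and keeping the best of several runs. Repetition makes the failure probability negligible. The outputs have descriptions of $\tau=\mathrm{poly}(b,1/\zeta)$ bits. Let $\mathcal G$ consist of these outputs and $\mathcal F$, so that $B'=O(B+\sqrt\tau)$. There is no circularity, because the required $\zeta$ does not depend on $B'$. ∎

## VI. PROOF OF THEOREM 2

We show that a suitable measure of small mass exists (Lemma 4), that it can be placed on sampled states (Lemma 5), and that least squares finds a comparable one (Lemma 6). We then pass from sampled states to whole distributions (Lemma 7) and argue by induction on time.

For the first three lemmas, fix pairs $z_i=(x_i,a_i)$, $i\le m$, and a scale $\eta$. Let $\mu=\sum_iP_{z_i}$ and $p_i=dP_{z_i}/d\mu\in[0,1]$. The first lemma is a change of density in the spirit of Pisier's factorization theorem [18].

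*Lemma 4:* There are functions $h:\mathcal X\to[0,2/\eta]$ and $0\le e_i\le p_i$ such that $\mu(h)\le\Lambda_\eta/2$, $\mu(e_i)\le(J+1)\eta$, and
$$p_i(y)\,v\le h(y)\,v^2+e_i(y)\qquad\text{for all }i,\ y\text{ and }v\in[0,1].\tag{2}$$

*Proof:* For a set $I$ of indices, put $s_I=\max_{i\in I}p_i$, with $s_\emptyset=0$. For nonempty $I$, partition $\mathcal X$ into sets $E_i$, $i\in I$, such that $s_I=p_i$ on $E_i$. For random signs let $V_\xi=\sum_{i\in I}\mathbb 1\{\xi_i=1\}\mathbb 1_{E_i}$. Then
$$\mathbb E[\xi_iP_{z_i}V_\xi]=\tfrac12P_{z_i}(E_i).$$
Sum this over $I_a=\{i\in I:a_i=a\}$. Since $P_aV_\xi\in\mathcal F$, the sum is at most $B|I_a|^{1-1/p}$. Summing over actions and using concavity gives
$$\mu(s_I)\le2BA^{1/p}|I|^{1-1/p}.\tag{3}$$

Given $\theta\in(0,1]$, start from $I=\emptyset$ and keep adding an index $i$ with $\mu((p_i-s_I)_+)>\theta$ while one exists. At the end $\theta|I|\le\mu(s_I)$, so (3) gives $|I|\le A(2B/\theta)^p$. The final function $s^\theta=s_I$ therefore satisfies
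$$\mu(s^\theta)\le A(2B)^p\theta^{1-p},\qquad\mu\big((p_i-s^\theta)_+\big)\le\theta\quad\text{for all }i .$$

Let $u$ range over $\eta,2\eta,\dots,1/2$. For $v\in[0,1]$ we have $v\le\eta+\sum_uu\mathbb 1\{v>u\}$. Also,
$$p_i\,u\,\mathbb 1\{v>u\}\le u\,(p_i-s^{\eta/u})_++s^{\eta/u}v^2/u .$$
Hence (2) holds with
$$h=\sum_us^{\eta/u}/u,\qquad e_i=\eta p_i+\sum_uu\,(p_i-s^{\eta/u})_+ .$$
We have $h\le2/\eta$, and $e_i\le p_i$ because $\eta+\sum_uu=1$. Finally, $\mu(e_i)\le\eta+J\eta$ and
$$\mu(h)\le A(2B)^p\eta^{1-p}\sum_uu^{p-2}\le\Lambda_\eta/2 .\qquad∎$$

*Lemma 5:* With probability at least $1-(3m+1)e^{-\ell/100}$, there is a measure $w^*$ of mass $\Lambda_\eta$ on the sampled successors such that, for all $i$ and all $f\in\mathcal G$,
$$|\hat P_if-P_{z_i}f|\le\eta,\qquad\hat P_if\le w^*(f^2)+(J+4)\eta .\tag{4}$$

*Proof:* Write $k=k_\eta$, and list the independent successors as $y_1,\dots,y_{mk}$. Consider fixed weight functions $c_l:\mathcal X\to[0,1]$ with $\sum_l\mathbb Ec_l(y_l)\le k$. Put
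$$Z=\sup_{f\in\mathcal G}\Big|\sum_l\big(c_l(y_l)f(y_l)-\mathbb E[c_l(y_l)f(y_l)]\big)\Big| .$$

We first bound $\mathbb EZ$. Condition on the sample and let $G=\lceil\sum_lc_l(y_l)\rceil$. The weight vector is a convex combination of 0–1 vectors with at most $G$ ones. By convexity,
$$\mathbb E_\xi\sup_f\Big|\sum_l\xi_lc_l(y_l)f(y_l)\Big|\le B'G^{1-1/p}.$$
Symmetrization and Jensen's inequality give $\mathbb EZ\le4B'k^{1-1/p}\le k\eta/2$.

We next use the Klein–Rio inequality [12]. For a supremum $Z$ of sums of independent centered variables in $[-1,1]$, each sum having variance at most $v$, it states that
$$\Pr(Z\ge\mathbb EZ+x)\le\exp\Big(-\frac{x^2}{2(v+2\mathbb EZ)+3x}\Big).$$
Here $v\le k$ and $k\ge\ell/\eta^2$. Taking $x=k\eta/2$ shows that $Z\le k\eta$, except with probability $e^{-\ell/100}$.

Let $\hat\mu=k^{-1}\sum_l\delta_{y_l}$, whose mean is $\mu$. For each $i$, apply the bound to three choices of $c_l$: the indicator that $y_l$ was drawn from $z_i$, the function $p_i$, and the function $e_i$. For the last choice use $f=1$, which belongs to $\mathcal F$ by A1. We obtain
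$$|\hat P_if-P_{z_i}f|\le\eta,\qquad|\hat\mu(p_if)-P_{z_i}f|\le\eta,\qquad\hat\mu(e_i)\le(J+2)\eta .$$
Since $h\le2/\eta$, the multiplicative Chernoff bound gives $\hat\mu(h)\le\Lambda_\eta$, except with probability $e^{-\Lambda_\eta\eta k/12}\le e^{-\ell/100}$.

Choose $w^*\ge h\hat\mu$ of mass $\Lambda_\eta$. By (2),
$$\hat P_if\le\hat\mu(p_if)+2\eta\le w^*(f^2)+(J+4)\eta .\qquad∎$$

*Lemma 6:* On the event of Lemma 5, **Design** returns in Step 4, and its output satisfies
$$P_{z_i}f\le2w(f^2)+(\kappa-1)\eta\qquad\text{for all }i\text{ and all }f\in\mathcal F .\tag{5}$$

*Proof:* For $[0,1]$-valued $f$ we have $f\le2f-f^2\le2f$. Therefore
$$\hat P_if-2w(f^2)\le1-L_i(f)\le2\hat P_if-2w(f^2).\tag{6}$$
Suppose an update uses $f_i$. The right side of (6), the violated test and (4) give $w^*(f_i^2)-w(f_i^2)>\eta$.

Write $\bar w,\bar w^*$ for the normalized measures and put $\alpha=\eta/\Lambda_\eta$. By Hoeffding's lemma, the update decreases $\mathrm{KL}(\bar w^*\|\bar w)$ by
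$$4\alpha\,\bar w^*(f_i^2)-\ln\bar w\big(e^{4\alpha f_i^2}\big)\ge4\alpha^2-2\alpha^2=2\alpha^2 .$$
The initial divergence is at most $\ln(mk_\eta)$. There are thus at most $\ln(mk_\eta)/(2\alpha^2)$ updates.

The total weight in $L_i$ is at most $3\Lambda$, so the optimization error of **Fit** in $L_i$ is at most $3\Lambda\zeta\le\eta$. At termination, every $f\in\mathcal F$ has $1-L_i(f)\le(2J+11)\eta$. The left side of (6) and the first part of (4) now give (5). ∎

*Lemma 7:* Let $S$ consist of $N_\eta$ independent draws from a probability measure $\sigma$. With probability at least $1-e^{-\ell/100}$, every $f\in\mathcal F$ satisfies
$$\sigma\big(f>\max_Sf+\eta\big)\le\beta_\eta .$$

*Proof:* This is the standard double-sampling argument. Write $N=N_\eta$ and $\beta=\beta_\eta$, so that $N\beta\ge\ell D(\eta/16)\ge8$. Suppose some $f$ violates the claim. By Chebyshev's inequality, with probability at least $1/2$, an independent second sample has at least $N\beta/2$ points where $f>\max_Sf+\eta$.

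On the $2N$ points, $\mathcal F$ has a sup-norm $\eta/4$-cover of logarithmic size $O(D(\eta/16)\ln^2(eN/\eta))$ [3, Theorem 12.8]. Replace $f$ by its cover element $\tilde f$, and round $\max_Sf$ to the nearest multiple $\tilde c$ of $\eta/4$. The set $\{\tilde f>\tilde c+\eta/2\}$ then misses the first sample and contains at least $N\beta/2$ points of the second.

Under independent random swaps between the two samples, this has probability at most $2^{-N\beta/2}$ for each pair $(\tilde f,\tilde c)$. A union bound proves the claim when $c_p$ is large enough. ∎

*Proof of Theorem 2:* Apply Lemmas 5 and 7 conditionally on the past, at every step and scale. By the choice of $\ell$, all their conclusions hold with probability at least $1-\delta$. On this event we show that, for every measurable $g:\mathcal X\to[0,1]$ and $t<L$,
$$\rho M^tg\le\sigma_t(g^2)+\Delta_t,\qquad\Delta_t=\eta_0+2\lfloor t/2\rfloor A\kappa\eta_0 .\tag{7}$$
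For $t=0,1$, use $v\le v^2/\eta_0+\eta_0$ and $(Mg)^2\le\sum_aP_a(g^2)$.

Assume (7) at time $t$ and fix $g$. With the measures $w_\eta$ computed at step $t$, define
$$f_a=P_ag,\qquad c_a=2\sum_\eta w_\eta(f_a^2),\qquad\psi=\max_{a,b}\,(P_bf_a-c_a)_+ .$$
By A1, both $f_a$ and $P_bf_a$ belong to $\mathcal F$. By (5), $P_bf_a\le c_a+(\kappa-1)\eta$ on $S_\eta$. Lemma 7 is uniform over $\mathcal F$, so it gives
$$\sigma_t(\psi>\kappa\eta)\le A^2W\beta_\eta=\frac{\eta_0}{4A\kappa J\eta^2}.\tag{8}$$

Since the $f_a$ are nonnegative,
$$M^2g=\max_bP_b\max_af_a\le\max_b\sum_aP_bf_a\le\sum_ac_a+A\psi .$$
Let $g'=\min(1,A\psi)\,\mathbb 1\{\psi>\kappa\eta_0\}$. As $M^2g\le1$, it follows that
$$M^2g\le\sum_ac_a+A\kappa\eta_0+g'.\tag{9}$$
Decompose $\psi\le1$ dyadically and use (8) at each of the $J$ scales:
$$\sigma_t(g'^2)\le A^2\sum_\eta(2\kappa\eta)^2\,\sigma_t(\psi>\kappa\eta)\le A\kappa\eta_0 .$$
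Jensen's inequality gives $\sum_ac_a\le\sigma_{t+2}(g^2)$. Apply $\rho M^t$ to (9), and use the induction hypothesis for $g'$. The result is
$$\rho M^{t+2}g\le\sigma_{t+2}(g^2)+2A\kappa\eta_0+\Delta_t ,$$
which is (7) at time $t+2$.

Now $\Delta_t\le LA\kappa\eta_0\le\Delta$, and $\sum_t\sigma_t$ has mass at most $LW$. This proves (1).

Each step uses
$$\sum_\eta N_\eta(2+Ak_\eta)=\tilde O\Big(A^6(BB')^p\eta_0^{-p}\sum_\eta\eta^{2-p}D(\eta/16)\Big)$$
simulator calls. Summing over steps and substituting $\eta_0$ gives the stated count. The bound on the number of updates gives the computational claim. ∎

Two features of this proof are responsible for the result. First, the mass $W$ is fixed by capacity alone, so the factor $A$ lost in (9) does not compound over time. Second, testing one pair to accuracy $\eta$ costs about $\eta^{-2}$ samples when $p=2$, while the number of pairs tested at that accuracy carries a factor $\eta^2$. The two cancel at every scale.

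## VII. IRRELEVANT VARIABLES AND UNKNOWN FEATURES

The following examples assume A1 for the stated class. None assumes exploratory data, reachability or a restricted eigenvalue condition.

*$L^1$-penalties.* Take $d$ kernels bounded by 1, each acting on one variable or one group of variables, with spaces $\mathcal H_j$. Suppose the backups have the form $\sum_jf_j$ with $\sum_j\|f_j\|_{\mathcal H_j}\le R$, where $R\ge1$. Let **Fit** be the constrained group LASSO followed by clipping. This is a convex program, and A3 holds with $p=2$ and $B=B'=O(R\sqrt{\ln 2d})$. Corollary 3(a) gives a planner whose running time is polynomial in $d$ and whose sample size is
$$\mathrm{poly}(A,H,R,\ln d)\,\tilde O(\epsilon^{-4}).$$

*Few relevant variables.* Let $\mathcal X=[0,1]^d$. Suppose the backups depend on an unknown set of $s$ coordinates and lie in a fixed Sobolev ball of order $\alpha>s/2$. The union of these balls has fat-shattering dimension $O(s\ln d+u^{-s/\alpha})$, and **Fit** solves $\binom ds$ kernel regressions. Corollary 3(b) gives the $s$-dimensional rate $\epsilon^{-2-s/\alpha}$, with polylogarithmic dependence of the sample size on $d$.

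*Unknown features.* Suppose rewards and transitions are linear in an unknown $d$-dimensional feature map from a finite family $\Phi$. The clipped functions $\langle\phi(\cdot,a),\theta\rangle$ have fat-shattering dimension $O(d+\ln(A|\Phi|))$. Hence
$$\mathrm{poly}(A,H,d,\ln|\Phi|)\,\tilde O(\epsilon^{-2})$$
simulator calls suffice. The only oracle is least-squares minimization over $(\phi,\theta)$. This is consistent with the negative result of [19], because the fits in **Design** are not well specified.

*Neural networks.* ReLU networks of a given architecture have pseudo-dimension polynomial in their number of weights [5]. Corollary 3(b) applies with $q=0$ and reduces planning to squared-loss training of the same architecture.

## VIII. LOWER BOUNDS

For convex classes, a standard Assouad argument shows that the sample size must scale as the fat-shattering dimension divided by $\epsilon^2$.

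*Proposition 8:* Let $\mathcal F$ be convex, contain the constants in $[0,1]$, and $u$-shatter $m$ points. Consider a planner making $n\le m/(12u^2)$ simulator calls. Its expected loss is at least $u/8$ on some two-action MDP on these points that satisfies A1 for the restriction of $\mathcal F$.

*Proof:* By the separating hyperplane theorem, the restriction contains a cube $s+[-u,u]^m$. Let $\rho$ and all next-state laws be uniform. Use Bernoulli rewards with means
$$r_0(x_i)=\tfrac14+\tfrac12s_i,\qquad r_1(x_i)=r_0(x_i)+\tfrac12u\xi_i .$$
Convexity gives A1. Flipping $\xi_i$ contributes at most $16u^2/3$ to the relative entropy per call at $x_i$.

By Pinsker's inequality, the total variation distance between neighbouring sign vectors averages at most $\sqrt{8u^2n/(3m)}<1/2$. The wrong action is therefore chosen with average probability at least $1/4$, at a cost of $u/2$. ∎

We now show that the simulator cannot be removed. In the *learning scenario*, the algorithm may start episodes from $\rho$ and choose actions, but cannot reset to an earlier state. It accesses $\mathcal F$ through two operations. An exact least-squares oracle accepts any weighted data set and returns the name of a minimizer. Any named function can be evaluated at any state.

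The algorithm's *budget* bounds the total number of episodes, oracle calls and evaluations. It includes one test episode of the returned policy. The MDP below is modelled on the counter construction of [10].

*Theorem 9:* For every integer $H\ge2$ there is a distribution over pairs of a class $\mathcal F$ and a two-action MDP, with $\gamma=1-1/H$, such that A1 holds and $\mathcal F$ has fat-shattering dimension $O(H^2)$ at all scales. In the learning scenario, every algorithm with budget
$$\tau\le\frac{2^H}{16(H+1)}$$
has expected loss at least $1/8$.

By Corollary 3(b), the same instances are solved with a simulator and $\mathrm{poly}(H)$ queries.

*Proof:* *The instances.* Let $\Omega$ be a large finite set. The states are the pairs $(h,\omega)$ with $1\le h\le H$ and $\omega\in\Omega$, together with two absorbing states, *win* and *lose*. The reward is 1 at *win* and 0 elsewhere.

Let $\lambda_h$ be the law of $(c,b)$, where $c\sim\mathrm{Bin}(h-1,1/2)$ and $b$ is an independent fair bit. For each level $h$, draw $2^H$ independent *decoders* $\phi_{h,j}$, each a map on $\Omega$ with i.i.d. values of law $\lambda_h$. Also draw a uniform secret index $j_h$. The *label* of $(h,\omega)$ is $\phi_{h,j_h}(\omega)$. With probability tending to one as $|\Omega|\to\infty$, every possible label occurs, and we discard the other outcomes.

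From a state labelled $(c,b)$, action $a\in\{0,1\}$ produces $c'=c+\mathbb 1\{a=b\}$ and a fresh fair bit $b'$. The next state is uniform among the states of the next level labelled $(c',b')$. From level $H$, the next state is *win* if $c'=H$ and *lose* otherwise. The initial state is drawn in the same way at level 1, with $c'=0$. The optimal value is $\gamma^H\ge1/4$.

Let $\mathcal F$ consist of all $[0,1]$-valued functions that, on each level, factor through one of that level's decoders. A name consists of one index and one table per level, and the two values at the absorbing states. A1 holds. The class lies in a union of $2^{H^2}$ linear spaces of dimension $O(H^2)$, so its pseudo-dimension is $O(H^2)$.

The least-squares problem separates across levels, and the oracle breaks ties by the smallest index. Each query *touches*, that is, returns or evaluates, at most one index per level.

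*The blind run.* Modify the interaction so that the oracle ignores the secret indices, evaluations that involve them return 0, and every episode ends in *lose*. Call this the blind run.

Consider an idealized version of it. Each observed $\omega$ is uniform on $\Omega$. On its first appearance, the secret decoder at $\omega$ is set to the label that the dynamics require. All other values of that decoder are i.i.d. of law $\lambda_h$.

When the observed states are distinct, the likelihood ratio between the two versions, decoders included, is a product of at most $H\tau$ factors of the form
$$\lambda_h(s)\,|\Omega|\big/\big|\phi_{h,j_h}^{-1}(s)\big| .$$
By the law of large numbers, their total variation distance tends to zero as $|\Omega|\to\infty$, uniformly over algorithms. Choose $\Omega$ so that this distance and the probability of the discarded outcomes total at most $1/16$.

In the idealized version, the blind run is independent of all the bits $b$. This has two consequences. First, each episode would have been won with probability at most $2^{-H}$. Second, fix a level $h$. Given the blind run and the non-secret decoders, the values of $\phi_{h,j_h}$ are i.i.d. of law $\lambda_h$. Indeed, within an episode the indicators $\mathbb 1\{a=b\}$ at earlier levels and the bit at level $h$ are independent and fair, and different episodes use independent bits.

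*Comparison with the true run.* Let $E_h$ be the event that some query of the blind run would touch $j_h$ if that index were restored. By the second consequence, we may compute $\Pr(E_h)$ with all level-$h$ decoders drawn in advance, independently of the observations.

In that model, the run with level $h$ restored does not depend on $j_h$. It touches at most $\tau$ indices of that level, and it agrees with the blind run until it touches $j_h$. Hence $\Pr(E_h)\le\tau2^{-H}$.

Outside $\bigcup_hE_h$, the true run agrees with the blind run up to the first win. The probability that it ever wins is therefore at most
$$(H+1)\tau2^{-H}+\tfrac1{16}\le\tfrac18 .$$
This also bounds the expected value of the returned policy, so the expected loss is at least $1/4-1/8=1/8$. ∎

## IX. DISCUSSION

Under closure and with finitely many actions, a simulator and a least-squares routine are enough for planning. The routine that fits the value functions also constructs their sample distribution, at the statistical rate of regression for classes with $q<2$. Without the simulator, the same routine is provably insufficient as a black box.

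Several limitations remain. The powers of $A$, $H$ and the capacity constants are large, and we have not optimized them. For $p>2$ the reduction is polynomial, but we do not obtain the regression rate. The loss is averaged over $\rho$ and is not uniform over states. Finally, A1 covers irrelevant variables that do not influence the next state, but generally excludes distractors that have their own memory. Handling these, or continuous actions, with least squares alone requires a further idea.
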